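\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Explicit and efficiently decodable threshold group testing below the quadratic barrier}
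\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
A threshold test reports whether a pool contains at least $u$ defective items. We study non-adaptive schemes that identify every set of $d$ defectives among $n \geq 2d$ items, where $d$ is known and up to $e$ outcomes may be wrong. For suitable thresholds, far fewer than $d^2$ tests are known to suffice, but only through an existence proof with no efficient decoder. We give subquadratic schemes that decode in sublinear time, one of them explicit. Let $v = \min\{u, d-u+1\}$. If $v$ exceeds a fixed power of $\log n$, a randomly generated matrix with $\tO((d+e)d/\sqrt{v})$ tests is, with high probability, decodable for all defective sets in time $\tO(d(d+e))$. Here $\tO$ hides powers of $\log n$. For $e \geq d$, this number of tests is optimal up to such powers. If $v$ exceeds $d^{3/4}$ times a fixed power of $\log n$, an explicit matrix has $(d+e)d^{7/4}/v$ tests and decoding time $d(d+e)$, both up to a factor $2^{O((\log\log n)^3)}$. For $u = d/2$, $e \le d$ and $n$ polynomial in $d$, the two schemes use $d^{3/2+o(1)}$ and $d^{7/4+o(1)}$ tests. Without errors and for $n \geq d^2$, we prove that $d^2/v$ tests are necessary up to logarithmic factors, so a gap of $\sqrt{v}$ remains in that case.
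\end{abstract}

\section{Introduction}
\label{sec:intro}

Group testing, which goes back to Dorfman~\cite{dorfman}, looks for $d$ defective items among $n$ by testing pools. A classical test is positive when its pool contains a defective. In Damaschke's \textit{threshold group testing}~\cite{damaschke}, in the version without a gap, a test is positive exactly when its pool contains at least $u$ defectives. We consider \textit{non-adaptive} schemes, whose pools are all fixed beforehand, and we require them to succeed on every defective set.

For classical tests this requirement has a well-known price. It takes $\Omega(d^2 \log n/\log d)$ tests when $n$ is large compared with $d^2$~\cite{dyachkov}. Explicit constructions~\cite{porat} and efficient decoders~\cite{inr} come close to this bound.

Work on threshold tests has mostly aimed at the same quadratic target. Chen and Fu~\cite{chenfu} gave a scheme whose decoder takes time about $n^u$. Cheraghchi~\cite{cheraghchi} showed that $O(d^2 \log d \log(n/d))$ tests suffice for fixed $u$. Bui et al.~\cite{bui17} obtained decoding time $\poly(d,\log n)$ for fixed $u$. In~\cite{bui19}, the starting point of this paper, they reduced the decoding time to about $d^4$ and corrected $\Omega(d\log(n/d))$ errors with about $d^4$ tests. That scheme is built on a lemma of~\cite{cheraghchi} whose constants depend on $u$. When $d$ is known exactly, Bui, Chee and Vu~\cite{bcv} reached about $d^3$ tests for fixed $u$, with a factor $\min\{u^u,(d-u)^{d-u}\}$ in general. Sharp results are now available when $u$ is fixed and the defective set is random~\cite{hofstad,coja}, but they give no worst-case guarantee.

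One result stands apart. De Marco et al.~\cite{demarco} proved that, when $d$ is known and $u \leq d/2$, there exist designs with $O((d^2/\sqrt{u})\log(n/d))$ tests. At $u=d/2$ this is $O(d^{3/2}\log(n/d))$, so a threshold can make the problem polynomially \emph{cheaper} than the classical one. Their proof is probabilistic and supplies no efficient decoder, as is pointed out in~\cite{bui19,bcv}. As far as we know, every earlier scheme that is explicit, or is decodable in time $\poly(d,\log n)$, uses at least about $d^2$ tests. The question is whether the saving survives these two requirements.

\subsection{Contribution}
\label{sub:contri}

We show that it does. Assume that there are exactly $d$ defectives, that $n \geq 2d$, and that at most $e$ outcomes are wrong. Put $v=\min\{u,d-u+1\}$. Our results, compared with earlier ones in Table~\ref{tbl:comparison}, are as follows.

\begin{enumerate}
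\item If $v$ exceeds a fixed power of $\log n$, then $\tO((d+e)d/\sqrt v)$ randomly generated tests allow deterministic decoding in time $\tO(d(d+e))$ (Corollary~\ref{cor:random}). This matches the bound of~\cite{demarco} up to logarithmic factors while correcting $d$ errors.
\item If $v$ exceeds $d^{3/4}$ times a fixed power of $\log n$, there is an explicit scheme with $(d+e)d^{7/4}/v$ tests and decoding time $d(d+e)$, up to factors $2^{O((\log\log n)^3)}$ (Corollary~\ref{cor:explicit}).
\item Every scheme needs $\Omega((e+1)d/\sqrt v)$ tests (Theorem~\ref{thr:errors}). The first scheme is therefore optimal up to logarithmic factors whenever $e \geq d$. This includes the error tolerance sought in~\cite{bui19}.
\item Even for $e=0$, every scheme needs $d^2/v$ tests up to logarithmic factors when $n \geq d^2$ (Theorem~\ref{thr:noiseless}). The lower bound in~\cite{demarco} is of order $(d/u)^2$ in this range. In particular, the assumption on $v$ in the first result excludes no case in which a saving of more than logarithmic factors is possible.
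\end{enumerate}

For $u \leq (d+1)/2$, both schemes only need to know the number of defectives to within $d/\sqrt u$. When $e \ge d$, the first scheme could not tolerate a substantially larger uncertainty at the same cost (Section~\ref{sub:lower:errors}). We do not determine the optimal number of tests for $e$ much smaller than $d$. Our results are asymptotic, and the hidden powers of $\log n$ are large.

The main new tool is a \textit{ruler}. It is a collection of disjoint pools whose unknown numbers of defectives grow geometrically. Adding parts of the ruler to a pool has the effect of lowering the threshold. We show that the ruler can be calibrated from the outcomes themselves. About $\rho$ threshold tests then give the \emph{exact} number of defectives in a pool placed about $\rho$ below the threshold.

Several ingredients come from earlier work. Damaschke~\cite{damaschke} fills pools with defectives that were found adaptively. Tran, McMorrow and Scarlett~\cite{tran} obtain exact counts by sweeping a threshold over a short window, in a small-error model where the threshold can be chosen freely. We have neither known defectives nor a choice of threshold. Once counts are available, we use iterative sparse recovery with extractors and bit tests, following~\cite{indyk,berinde}.

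\begin{table*}[t]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Scheme & \#defectives & Threshold & Errors & Number of tests & Decoding time & Construction \\
\hline
Cheraghchi~\cite{cheraghchi} & $\leq d$ & fixed & $\Omega(d\log\frac nd)$ & $\tO(d^2)$ & $\times$ & Random \\
\hline
Bui et al.~\cite{bui19} & $\leq d$ & fixed & $\Omega(d\log\frac nd)$ & $\tO(d^4)$ & $\tO(d^4)$ & Random \\
\hline
Bui, Chee and Vu~\cite{bcv} & $d$ & fixed & $0$ & $\tO(d^3)$ & $\tO(d^3)$ & Random \\
\hline
De Marco et al.~\cite{demarco} & $d$ & $u \leq d/2$ & $0$ & $O(\frac{d^2}{\sqrt u}\log\frac nd)$ & $\times$ & Random \\
\hline
\textbf{Corollary~\ref{cor:random}} & $d$ & $v \geq \nu^{c}$ & $e$ & $\tO((d+e)d/\sqrt v)$ & $\tO(d(d+e))$ & Random \\
\hline
\textbf{Corollary~\ref{cor:explicit}} & $d$ & $v \geq d^{3/4}\nu^{c}$ & $e$ & $\Psi\,(d+e)d^{7/4}/v$ & $\Psi\, d(d+e)$ & Explicit \\
\hline
\textbf{Theorem~\ref{thr:errors}} & $d$ & any & $e$ & $\Omega((e+1)d/\sqrt v)$ & \multicolumn{2}{c|}{Lower bound} \\
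\hline
\textbf{Theorem~\ref{thr:noiseless}} & $d$ & any & $0$ & $\Omega\bigl(\frac{d^2}{(v+\log d)\log d}\bigr)$ & \multicolumn{2}{c|}{Lower bound for $n \geq d^2$} \\
\hline
\end{tabular}
\vspace{1ex}
\caption{Worst-case non-adaptive schemes. Here $v=\min\{u,d-u+1\}$, $\nu=\lceil\log_2 n\rceil$, $\Psi=2^{O(\log^3\nu)}$, and $c$ is an absolute constant. A cross means that no sublinear-time decoder is given.}
\label{tbl:comparison}
\end{table*}

\subsection{Organization}

Section~\ref{sec:pre} fixes the model and collects facts about extractors. Section~\ref{sec:review} recalls the scheme of~\cite{bui19}. Section~\ref{sec:proposed} constructs and analyzes the new schemes, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:cls} lists what remains open.

\section{Preliminaries}
\label{sec:pre}

We identify a binary matrix with the list of pools given by its rows. Lists may contain repetitions, and $\bbE$ denotes the average over a list. We use the following notation.

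\begin{enumerate}
\item $[n]$ is the set of items and $D \subseteq [n]$ is the defective set.
\item $w(X)=|X\cap D|$ is the \textit{load} of a set $X$.
\item $\nu=\lceil\log_2 n\rceil$, and $\tO(\cdot)$ hides a fixed power of $\nu$.
\item $x_1,\ldots,x_\nu$ are the bits of an item $x$.
\item For a power of two $s$ and $\alpha\in\bbF_s$, $P_x(\alpha)=\sum_{b}x_b\alpha^{b-1}$. Distinct items $x,y$ have $P_x(\alpha)=P_y(\alpha)$ for fewer than $\nu$ values of $\alpha$.
\end{enumerate}

Running times refer to a word RAM.

\subsection{Problem definition}
\label{sub:probDef}

Let $1\leq u\leq d\leq n/2$. The test on a pool $T$ is positive if $w(T)\geq u$ and negative otherwise. A matrix $\cT$ is an \textit{$(n,d,u;e)$-design} if any two distinct sets of size $d$ produce outcome vectors that differ in at least $2e+1$ places. Equivalently, $D$ is determined by the outcomes even if $e$ of them are flipped adversarially.

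If $|D|=d$, then $w(T)\geq u$ holds exactly when $w([n]\setminus T)<d-u+1$. Complementing all pools and all outcomes therefore exchanges the thresholds $u$ and $d-u+1$. From now on we assume that
\[
u=v\leq (d+1)/2 .
\]
In the constructions we also assume that $n=2^\nu$, by adding imaginary non-defective items. We identify $[n]$ with $\bbF_n$ and with $\bbZ_n$ through binary expansions.

\subsection{Extractors}
\label{sub:extractors}

The \textit{buckets} of a map $f:[n]\to\{0,\ldots,M-1\}$ are the sets $f^{-1}(z)$.

\begin{definition}
A list $\cE$ of maps with $M$ buckets is an $(r,\epsilon)$-extractor if every $X\subseteq[n]$ of size $r$ satisfies
\[
\bbE_{f\in\cE}\sum_{z}\Bigl|\,|X\cap f^{-1}(z)|-\frac rM\Bigr|\leq\epsilon r .
\]
\end{definition}

The next theorem restates the strong extractor of Raz, Reingold and Vadhan, with one map for each seed.

\begin{theorem}[\cite{rrv}; see also {\cite[Corollary 5.4]{dpvr}}]
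\label{thr:rrv}
There is a constant $0<c_0\leq1/4$ with the following property. Let $1\leq r\leq n$ and $0<\epsilon\leq1/2$, and let $M\leq\max\{1,c_0\epsilon^4r\}$ be a power of two. Then there is an $(r,\epsilon)$-extractor with $M$ buckets and $2^{O(\log^3(\nu/\epsilon))}$ maps, each computable deterministically in time $\poly(\nu/\epsilon)$.
\end{theorem}

We always take the largest $M$ allowed by Theorem~\ref{thr:rrv}. A standard argument gives shorter lists at random.

\begin{lemma}
\label{lem:randomExt}
With $r,\epsilon,M$ as above, choose $\Gamma=\lceil16\nu/\epsilon^2\rceil$ independent uniform polynomials of degree less than $r$ over $\bbF_n$, and keep the first $\log_2M$ bits of each value. The result is an $(r,\epsilon)$-extractor with probability at least $1-\exp(-4\nu)$.
\end{lemma}

\begin{proof}
The case $M=1$ is trivial. Otherwise, failure means that there are a set $X$ of size $r$ and sets of buckets $T_f$ such that the number of pairs $(x,f)$ with $x\in X$ and $f(x)\in T_f$ exceeds its mean by $\epsilon r\Gamma/2$. For fixed $X$ and $(T_f)$, this number is a sum of $r\Gamma$ independent indicators. Hoeffding's inequality bounds the probability by $\exp(-\epsilon^2r\Gamma/2)$. There are at most $n^r2^{M\Gamma}$ choices, and $M\leq\epsilon^2r/4$. The union bound is thus at most $\exp(-4r\nu)$.
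\end{proof}

\begin{lemma}
\label{lem:isolate}
An $(r,1/48)$-extractor with $\Gamma$ maps yields a list $\cF_r$ of $O(\nu\Gamma)$ maps with $Z_r=O(\nu r)$ buckets, where $Z_r$ is a power of two, with the following property. If $|E|\leq r$, then on average over $f\in\cF_r$ at most $r/12$ items of $E$ share a bucket with another item of $E$.
\end{lemma}

\begin{proof}
Enlarge $E$ to size $r$. By the choice of $M$, we have $r/M\leq c_1$ for an absolute constant $c_1$. If a bucket contains more than $2r/M$ items of $E$, their number is at most twice its excess over $r/M$. Such buckets therefore hold at most $r/24$ items on average. Let $s_0$ be the least power of two with $s_0\geq48c_1\nu$. Let $\cF_r$ consist of the maps $x\mapsto(f(x),P_x(\alpha))$, for $f$ in the extractor and $\alpha\in\bbF_{s_0}$. An item in any other bucket of $f$ collides with probability at most $2c_1\nu/s_0\leq1/24$ over $\alpha$.
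\end{proof}

\section{Review of Bui et al.'s scheme}
\label{sec:review}

The scheme of~\cite{bui17,bui19} has two layers. An outer matrix $\cG$ is chosen so that each defective lies in many rows of load exactly $u$. Every row of $\cG$ is then intersected with the rows of an inner matrix $\cA$, which consists of a $(d+1)$-disjunct matrix and its complement. On a row of load $u$, the resulting outcomes simulate classical group tests and reveal the defectives in that row. A vote removes the effect of errors.

The number of tests is the product of the heights of $\cG$ and $\cA$. Since the inner matrix alone solves a classical problem, this product cannot be subquadratic in $d$.

We keep the two layers and the vote, but change what each layer does. A row of our outer matrix only needs a load in a window of width about $\rho$ near $u$. Our inner matrix has $\tO(\rho)$ rows and returns that load. Items are identified afterwards, by comparing the loads of different rows. The outer matrix will have about $(d+e)d/u$ rows. We obtain $\rho=\tO(\sqrt u)$ at random and $\rho=\tO(d^{3/4})$ explicitly.

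\section{Proposed scheme}
\label{sec:proposed}

The outer matrix is built from the following object.

\begin{definition}
\label{def:balancer}
A list $\cB$ of maps $g:[n]\to\bbZ_n$ is a $\rho$-balancer if the following holds for every family $\cX$ of disjoint sets with at most $d$ items in total. All but a $\nu^{-3}$ fraction of the maps satisfy
\begin{equation}
\label{eqn:balance}
\Bigl|\,|X\cap g^{-1}(I)|-\frac{|X||I|}{n}\Bigr|\leq\rho
\end{equation}
simultaneously for all $X\in\cX$ and all cyclic intervals $I\subseteq\bbZ_n$ with $|I|\leq2un/d$.
\end{definition}

Balancers are constructed in Section~\ref{sub:instan}. Until then we fix a $\rho$-balancer $\cB$ with $N_0$ maps. We assume that $\nu$ exceeds a sufficiently large absolute constant and that
\begin{equation}
\label{eqn:assume}
\begin{gathered}
\nu^{40}\leq u\leq\frac{d+1}{2},\qquad \sqrt u\leq\rho\leq\frac{u}{40000},\\
d-d/\sqrt u\leq|D|\leq d .
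\end{gathered}
\end{equation}

\subsection{Counting with a ruler}
\label{sub:ruler}

Put $\eta=1/\nu$ and $\lambda=2-\eta$. For $m\geq1$ let $m_i=m\lambda^i$. Since $m_{i+1}-m_i=(1-\eta)m_i$, we have
\begin{equation}
\label{eqn:telescope}
(1-\eta)(m_j+\cdots+m_{i-1})=m_i-m_j .
\end{equation}

\begin{definition}
A ruler is a collection of disjoint sets of items, called cells. It has \emph{fine} cells $F_1,\ldots,F_s$ and, at each level $i=0,\ldots,k$, one \emph{main} cell and five \emph{spare} cells. It is \emph{valid} if
\begin{enumerate}
\item every fine cell has load at most $1$, and their total load is at least $3m$;
\item every cell of level $i$ has load between $(1-\eta)m_i$ and $m_i$.
\end{enumerate}
\end{definition}

A \textit{prefix} is a set $F_1\cup\cdots\cup F_j$ with $0\leq j\leq s$. The inner matrix $\cA$ of a ruler consists of all unions of
\begin{itemize}
\item a prefix, with at most one fine cell added or removed;
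\item any main cells;
\item any spare cells from at most two consecutive levels.
\end{itemize}
It has $O(s^2(k+1)2^k)$ rows. The loads of the cells are not known in advance, but they can be read from the outcomes.

\begin{lemma}
\label{lem:weigh}
Suppose that the ruler is valid, that $G$ is disjoint from its cells, and that
\begin{equation}
\label{eqn:window}
u-m_{k+1}\leq w(G)\leq u-1-m_k .
\end{equation}
Then $w(G)$ can be computed from the outcomes of the tests $G\cup A$, $A\in\cA$, in time $|\cA|\cdot\poly(s,k)$. One of these tests has load exactly $u$.
\end{lemma}

\begin{proof}
Call a family of sets \textit{complete up to $L$} if its loads are exactly $0,1,\ldots,L'$ for some $L'\geq L$. Suppose a new disjoint cell has load at most $L'$. Allowing each member to include that cell keeps the family complete and raises $L'$ by the load of the cell. This is the usual criterion for complete sequences~\cite{brown}. Together with~\eqref{eqn:telescope}, it gives the following fact. If a family of unions of fine cells is complete up to $m$, then allowing main cells of levels below $i$ makes it complete up to $m_i$.

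\textit{Step 1: the fine cells.} Fix $j$. The prefixes with $F_j$ removed are complete up to $3m-1\geq m$. Their unions with main cells therefore form a family $\cS$ that is complete up to $m_{k+1}$. By~\eqref{eqn:window}, some $S\in\cS$ has $w(G\cup S)=u-1$. Hence $w(F_j)=1$ if and only if, for some $S\in\cS$, the test $G\cup S$ is negative and the test $G\cup S\cup F_j$ is positive. This determines $w(F_j)$.

\textit{Step 2: scales.} For $0\leq i\leq k+1$, let $\cS_i$ consist of the unions of a prefix, main cells of levels below $i$, and spare cells of level $i-1$. We claim that $\cS_i$ is complete up to $3m_i$. For $i=0$ this is part of validity. For $i\geq1$, it is complete up to $m_i+5(1-\eta)m_{i-1}$, which is at least $3m_i$ because $\eta\leq1/3$.

Let $Y$ be disjoint from the members of $\cS_i$. Call $Y$ \textit{readable} if both outcomes occur among the tests $Y\cup S$, $S\in\cS_i$. In that case completeness gives
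\begin{equation}
\label{eqn:read}
w(Y)=u-\min\{w(S): S\in\cS_i,\ Y\cup S\text{ positive}\}.
\end{equation}
Every such $Y$ with $u-3m_i\leq w(Y)\leq u-1$ is readable.

\textit{Step 3: the cells of level $i$.} Suppose that the loads of all fine cells and all cells below level $i$ are known. Then the loads of the members of $\cS_i$ are known. Let $C$ be a cell of level $i$. We search for a union $K$ of main cells of levels above $i$ such that $G\cup K$ and $G\cup K\cup C$ are both readable. Applying~\eqref{eqn:read} to both and subtracting gives $w(C)$. All the tests involved have the form $G\cup A$ with $A\in\cA$.

It remains to show that $K$ exists. The possible loads of $K$ start at $0$, reach at least $m_{k+1}-m_{i+1}$, and have consecutive gaps of at most $m_{i+1}$. This follows by induction: the main cells of levels $i+1,\ldots,j-1$ have total load at least $m_j-m_{i+1}$ by~\eqref{eqn:telescope}, while the next one has load at most $m_j$.

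Choose $K$ of largest load subject to $w(G\cup K\cup C)\leq u-1$. The empty union satisfies this condition by~\eqref{eqn:window}. If $w(K)$ is the largest of all possible loads, then $w(G\cup K)\geq u-m_{i+1}$. Otherwise the next larger load violates the condition, so $w(G\cup K)\geq u-m_{i+1}-m_i$. In both cases $w(G\cup K)\geq u-3m_i$, and both sets are readable.

\textit{Step 4.} After Step 3 has been carried out for $i=0,\ldots,k$, the set $G$ is readable with $\cS_{k+1}$, and~\eqref{eqn:read} gives $w(G)$. The minimizer in~\eqref{eqn:read} yields a test of load $u$. Each cell required $O(1)$ passes over at most $|\cA|$ outcomes, which gives the time bound.
\end{proof}

If the hypotheses fail or an outcome is wrong, we let this procedure return an arbitrary value within the same time.

\subsection{On construction of rulers}
\label{sub:construction}

Let $\cE$ be a $(d,\nu^{-4})$-extractor with $M$ buckets. Put $\mu=d/M$, so that $1\leq\mu=O(\nu^{16})$. We set the parameters as follows.
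\begin{itemize}
\item $m=4\nu\mu$. By~\eqref{eqn:assume}, $m\leq\rho$.
\item $s$ is the least power of two with $s\geq13m^2\nu^3$.
\item $k$ is least with $m_k\geq100\rho$, and $\Lambda=m_k$.
\item $W$ is the least power of two with $\mu W\geq18\Lambda$.
\end{itemize}
Then
\begin{equation}
\label{eqn:params}
100\rho\leq\Lambda\leq200\rho,\qquad \mu W\leq36\Lambda\leq0.18u .
\end{equation}
Since $\lambda^\nu\geq n/2>\Lambda$, we have $k<\nu$. Consequently $2^k\leq2\lambda^k\leq2\Lambda$, and $|\cA|=\tO(\rho)$.

Divide the $M$ buckets into \textit{blocks} of $W$ consecutive buckets. By~\eqref{eqn:params} there are at least two blocks. A triple $(\phi,\xi,\alpha)\in\cE\times\bbZ_M\times\bbF_s$ defines a ruler inside the block that contains bucket $\xi$ of $\phi$. We write $R$ for the set of items in this block.

Go through the block cyclically, starting at $\xi$. The first $16\nu$ buckets form a set $F$, which is divided into $s$ fine cells according to the value of $P_x(\alpha)$. Each cell of level $i$ then receives the next $\lfloor(1-\eta/4)m_i/\mu\rfloor$ buckets. There is enough room, because $4m+6(m_0+\cdots+m_k)\leq18\Lambda$.

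\begin{lemma}
\label{lem:rulers}
For all but a $57\nu^{-2}$ fraction of the triples $(\phi,\xi,\alpha)$, the ruler is valid and $|w(R)-\mu W|\leq\Lambda/10$.
\end{lemma}

\begin{proof}
The set $D$ can be enlarged to size $d$ by adding at most $d/\sqrt u\leq\nu^{-4}d$ items. Hence a uniform bucket of a uniform $\phi\in\cE$ has a load that differs from $\mu$ by at most $2\nu^{-4}\mu$ on average. For each $j$, the $j$th bucket visited from a uniform $\xi$ is uniform. By Markov's inequality, the union of $b$ prescribed positions has load within a factor $1\pm\eta/4$ of $b\mu$, except with probability $8\nu^{-3}$.

Apply this to $R$, to $F$ and to the $6(k+1)$ main and spare cells. These are at most $7\nu$ sets, so all the estimates hold except with probability $56\nu^{-2}$. Assume that they do. Then $3m\leq w(F)\leq5m$, and $|w(R)-\mu W|\leq9\Lambda/\nu\leq\Lambda/10$. For a cell of level $i$, the value $b\mu$ lies between $(1-\eta/2)m_i$ and $(1-\eta/4)m_i$, because $\mu\leq\eta m_i/4$. Its load therefore lies between $(1-\eta)m_i$ and $m_i$.

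Finally, $\alpha$ is independent of $F$. Two defectives of $F$ fall in the same fine cell with probability at most $13m^2\nu/s\leq\nu^{-2}$.
\end{proof}

\subsection{Encoding procedure}
\label{sub:enc}

We first choose intervals whose loads should fall in the window~\eqref{eqn:window}. Let
\[
\tau=u-1.4\Lambda,\qquad \ell=\Bigl\lfloor\frac{n\tau}{d-\mu W}\Bigr\rfloor,\qquad\theta=\frac{\ell}{n}.
\]
By~\eqref{eqn:assume} and~\eqref{eqn:params}, $u/(2d)\leq\theta\leq\min\{2u/d,\,2/3\}$. Let $h$ be the largest power of two with $h\leq\ell/2$, and put $q=n/h\leq8d/u$. For $a\in\bbZ_q$ define the cyclic interval
\[
I_a=\{ah,\ldots,ah+\ell-1\}\subseteq\bbZ_n .
\]
Each element $y\in\bbZ_n$ lies in at most four of these intervals. Since $h\leq\ell$ and $h+\ell\leq n$, it lies in $I_a\setminus I_{a+1}$ for $a=\lfloor y/h\rfloor$.

The matrix has one \textit{stage} for each $r=1,2,4,\ldots,r_{\max}$, where $r_{\max}$ is the least power of two with $r_{\max}\geq d$. Stage $r$ uses the list $\cF_r$ of Lemma~\ref{lem:isolate}. Let $N$ be the least power of two that is at least $N_0$, $M$, $e\nu^2$ and every $Z_r$. Thus $N=\tO(N_0+d+e)$.

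A \textit{probe} of stage $r$ is a tuple
\[
(f,\phi,\alpha,i)\in\cF_r\times\cE\times\bbF_s\times\{0,\ldots,N-1\}.
\]
It determines three objects:
\begin{itemize}
\item the map $g\in\cB$ with index $i\bmod N_0$;
\item the bucket $Q=f^{-1}(i\bmod Z_r)$;
\item the two rulers $(\phi,i\bmod M,\alpha)$ and $(\phi,(i+W)\bmod M,\alpha)$, which lie in different blocks.
\end{itemize}
The same index $i$ is deliberately used for all three. Three independent indices would multiply the number of tests by up to about $d^2$.

Put $B_a=g^{-1}(I_a)$. Define $Q_*=\emptyset$, $Q_0=Q$, and $Q_b=\{x\in Q:x_b=1\}$ for $1\leq b\leq\nu$. For each of the two blocks $R$, each $a\in\bbZ_q$ and each $b\in\{*,0,\ldots,\nu\}$, the outer matrix $\cG$ has the row
\begin{equation}
\label{eqn:outer}
G_{R,a,b}=\bigl((B_a\cap Q_b)\cup(B_{a+1}\setminus Q_b)\bigr)\setminus R .
\end{equation}
The measurement matrix $\cT$ contains the pools $G_{R,a,b}\cup A$ for all rows $A$ of the inner matrix of the ruler in $R$. Each probe has its own rows in $\cT$, and there are $\tO(\rho d/u)$ of them.

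\subsection{The decoding procedure}
\label{sub:dec}

Algorithm~\ref{alg:decode} first computes the loads of the rows of $\cG$. It then maintains an estimate $\hD$ and corrects it stage by stage. Each probe tries to name an item of its bucket on which $\hD$ and $D$ disagree, and casts at most one vote. We write $\Pi_r$ for the number of probes of stage $r$.

\begin{algorithm}[ht]
\caption{Decoding with rulers.}
\label{alg:decode}
\textbf{Input:} The outcomes of $\cT$.\\
\textbf{Output:} The defective set.
\begin{algorithmic}[1]
\State For each row $G$ of $\cG$, let $\widetilde w(G)$ be the value returned by the procedure of Lemma~\ref{lem:weigh}.
\State $\hD\gets\emptyset$.
\For{$r=r_{\max},r_{\max}/2,\ldots,1$}
  \For{each probe of stage $r$}
    \State $y_{R,a,b}\gets\widetilde w(G_{R,a,b})-|G_{R,a,b}\cap\hD|$ for all $R,a,b$.
    \If{some $(R,a)$ has $y_{R,a,0}\neq y_{R,a,*}$}
      \State Take the first such pair $(R,a)$.
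      \State Vote for the item $x$ with $x_b=1$ exactly when $y_{R,a,b}\neq y_{R,a,*}$, for $1\leq b\leq\nu$.
    \EndIf
  \EndFor
  \State Flip the membership in $\hD$ of every item with more than $\Pi_r/(2Z_r)$ votes in this stage.
\EndFor
\State \Return $\hD$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of the decoding procedure}
\label{sub:correctness}

Call a probe \textit{reliable} if $\widetilde w(G)=w(G)$ for all its rows $G$.

\begin{lemma}
\label{lem:reliable}
If at most $e$ outcomes are wrong, then at most $120\nu^{-2}\Pi_r$ probes of stage $r$ are unreliable.
\end{lemma}

\begin{proof}
We discard three kinds of probes.

First, discard a probe if one of its rulers violates the conclusion of Lemma~\ref{lem:rulers}. Since $M$ divides $N$, each of its two triples is uniform for a uniform probe. This discards at most a $114\nu^{-2}$ fraction.

Second, discard a probe if its map $g$ violates~\eqref{eqn:balance} for some interval $I_a$ and the intersection of $D$ with one of the sets
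\[
[n],\quad R,\quad Q_b,\quad Q_b\cap R\qquad(0\leq b\leq\nu).
\]
Fix $f$, $\phi$ and $\alpha$. As $i$ and the block vary, the sets of any one of these $2\nu+4$ types range over a fixed family of disjoint sets. Definition~\ref{def:balancer} controls all members of such a family at once. It therefore does not matter that $g$, $Q$ and $R$ all depend on $i$. Each map of $\cB$ is used for at most $2N/N_0$ values of $i$. This discards at most a fraction $2(2\nu+4)\nu^{-3}\leq5\nu^{-2}$.

Third, discard the probes with a wrong outcome. There are at most $e\leq\nu^{-2}\Pi_r$ of them.

Now consider a row $G=G_{R,a,b}$ of a remaining probe. By~\eqref{eqn:outer},
\begin{align*}
w(G)={}&w(B_{a+1})-w(B_{a+1}\cap R)\\
&+w(B_a\cap Q_b)-w(B_{a+1}\cap Q_b)\\
&-w(B_a\cap Q_b\cap R)+w(B_{a+1}\cap Q_b\cap R).
\end{align*}
Applying~\eqref{eqn:balance} to the six terms shows that $w(G)$ is within $6\rho$ of $\theta(|D|-w(R))$. We also have
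\[
\theta(d-|D|)\leq2\sqrt u\leq2\rho,\qquad|\theta(d-\mu W)-\tau|\leq1,
\]
and $|w(R)-\mu W|\leq\Lambda/10$. Hence
\[
|w(G)-\tau|\leq8\rho+\Lambda/10+1\leq\Lambda/5 .
\]
So $w(G)$ lies between $u-1.6\Lambda$ and $u-1.2\Lambda$, which is inside the window~\eqref{eqn:window}. The ruler is valid and its cells are disjoint from $G$. Lemma~\ref{lem:weigh} gives $\widetilde w(G)=w(G)$.
\end{proof}

Let $E=D\mathbin{\triangle}\hD$ be the set of current mistakes.

\begin{lemma}
\label{lem:vote}
A reliable probe casts no vote if $E\cap Q=\emptyset$. It votes for $x$ if $E\cap Q=\{x\}$.
\end{lemma}

\begin{proof}
Let $\zeta=\mathbf 1_D-\mathbf 1_{\hD}$ and $\sigma_a=\mathbf 1_{B_a}-\mathbf 1_{B_{a+1}}$. The support of $\zeta$ is $E$. By~\eqref{eqn:outer}, a reliable probe has
\[
y_{R,a,b}-y_{R,a,*}=\sum_{j\in Q_b\setminus R}\sigma_a(j)\zeta(j).
\]
If $E\cap Q=\emptyset$, all these sums vanish. Suppose that $E\cap Q=\{x\}$. Whenever the sum for $b=0$ is nonzero, the sum for $b\geq1$ is nonzero exactly when $x_b=1$. So any vote goes to $x$. One of the two blocks does not contain $x$, and $\sigma_a(x)=1$ for $a=\lfloor g(x)/h\rfloor$. For this pair the sum for $b=0$ is nonzero, so a vote is cast.
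\end{proof}

\begin{lemma}
\label{lem:halve}
If $|E|\leq r$ before stage $r$, then $|E|<r/2$ after it.
\end{lemma}

\begin{proof}
Put $V=\Pi_r/Z_r$. Since $Z_r$ divides $N$, every item lies in the bucket $Q$ of exactly $V$ probes. By Lemma~\ref{lem:reliable} and $Z_r=O(\nu r)$, the number $U$ of unreliable probes is at most $rV/20$ for large $\nu$.

Call a probe \textit{crowded} if $|E\cap Q|\geq2$. By Lemma~\ref{lem:isolate}, there are at most $rV/12$ pairs consisting of a crowded probe and an item of $E\cap Q$. In particular, at most $rV/24$ probes are crowded.

An item of $E$ that is not flipped lies in the buckets of at least $V/2$ probes that do not vote for it. By Lemma~\ref{lem:vote}, each of these is crowded, or is unreliable and contains no other item of $E$. There are thus at most $(2/V)(rV/12+U)$ such items.

An item outside $E$ that is flipped has more than $V/2$ votes, all from crowded or unreliable probes. There are at most $(2/V)(rV/24+U)$ such items.

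The new set of mistakes has size at most $r/4+4U/V\leq r/4+r/5<r/2$.
\end{proof}

Initially $|E|\leq d\leq r_{\max}$. By Lemma~\ref{lem:halve}, $E$ is empty after stage $1$, and the algorithm returns $D$.

\subsection{Decoding complexity}
\label{sub:complexity}

Suppose that each extractor used above has at most $\Gamma$ maps. Then there are $\tO(\Gamma^2N)$ probes in total. By Lemma~\ref{lem:weigh}, the first line of Algorithm~\ref{alg:decode} takes time $\tO(\rho d/u)$ per probe, which is $\tO(d)$.

Lemma~\ref{lem:halve} shows that $|\hD|\leq3d$ throughout. To process a probe, we evaluate $f$, $\phi$ and $g$ on $\hD$. Each item lies in at most four sets $B_a$, so it contributes to $O(\nu)$ of the numbers $|G_{R,a,b}\cap\hD|$. Apart from the evaluations, the probe therefore takes time $\tO(d)$. We have proved the following.

\begin{theorem}
\label{thr:main}
Assume~\eqref{eqn:assume}, with $\nu$ larger than an absolute constant. Suppose that we are given a $\rho$-balancer with $N_0$ maps, a $(d,\nu^{-4})$-extractor, and an $(r,1/48)$-extractor for each stage $r$. Suppose that each extractor has at most $\Gamma$ maps, and that every map can be evaluated on $3d$ items in time $\tO(d)$. Then $\cT$ has
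\[
\tO\bigl(\Gamma^2(N_0+d+e)\,\rho d/u\bigr)
\]
rows. For every $D$ with $d-d/\sqrt u\leq|D|\leq d$ and every pattern of at most $e$ wrong outcomes, Algorithm~\ref{alg:decode} returns $D$ in time $\tO(\Gamma^2(N_0+d+e)d)$.
\end{theorem}

Any column of $\cT$ can be generated within the same time, so the matrix need not be stored.

\subsection{Instantiations}
\label{sub:instan}

\begin{lemma}
\label{lem:randomBal}
Let $u\geq36\nu$ and let $\nu$ be large. A list of $3d\nu^4$ independent uniform polynomials of degree less than $d$ over $\bbF_n$ is a $6\sqrt{u\nu}$-balancer with probability at least $1-n^{-d}$.
\end{lemma}

\begin{proof}
Fix $\cX$, and put $\rho=6\sqrt{u\nu}\leq u$. The values of one polynomial on the items of $\cX$ are independent and uniform. For fixed $X$ and $I$, the count in~\eqref{eqn:balance} is binomial with mean at most $2u$. By Bernstein's inequality, \eqref{eqn:balance} fails with probability at most $2\exp(-\rho^2/(4u+\rho))\leq n^{-7}$. Summing over $X$ and $I$, one polynomial fails with probability at most $n^{-4}\leq\nu^{-3}/6$.

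By the Chernoff bound, at least $3d\nu$ polynomials fail with probability at most $2^{-3d\nu}=n^{-3d}$. There are at most $(nd+1)^d\leq n^{2d}$ families $\cX$ of nonempty sets.
\end{proof}

\begin{corollary}
\label{cor:random}
There is an absolute constant $c$ such that the following holds for $n\geq\max\{2d,c\}$, $v\geq\nu^c$ and $e\geq0$. A randomized construction produces a matrix with
\[
\tO\bigl((d+e)\,d/\sqrt v\bigr)
\]
rows. With probability at least $1-1/n$, it is an $(n,d,u;e)$-design on which Algorithm~\ref{alg:decode} decodes every $d$-set, under any $e$ errors, in time $\tO(d(d+e))$.
\end{corollary}

\begin{proof}
Reduce to $u=v$ as in Section~\ref{sub:probDef}. Apply Theorem~\ref{thr:main} with Lemmas~\ref{lem:randomExt} and~\ref{lem:randomBal}. Then $\Gamma=\tO(1)$, $N_0=\tO(d)$ and $\rho=6\sqrt{v\nu}$, and~\eqref{eqn:assume} holds for large $c$. A polynomial of degree $O(d)$ can be evaluated at $3d$ points in time $\tO(d)$~\cite{gathen}. The failure probability is at most $(\nu+2)\exp(-4\nu)+n^{-d}\leq1/n$.
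\end{proof}

For the explicit scheme we use small-bias sets. For every $\beta>0$, Alon et al.~\cite{aghp} construct a list of $O((\nu/\beta)^2)$ vectors $\gamma\in\bbF_2^\nu$ such that $|\bbE_\gamma(-1)^{L(\gamma)}|\leq\beta$ for every nonzero linear form $L$. Each vector is computable in time $\poly(\nu,\log(1/\beta))$.

\begin{lemma}
\label{lem:explicitBal}
Let $1/d\leq\beta\leq1$, and regard these vectors as elements of $\bbF_n$. The maps $g_\gamma(x)=\gamma x$ form a $6\nu^3d\sqrt\beta$-balancer.
\end{lemma}

\begin{proof}
A dyadic interval of depth $i$ is a set of elements of $\bbZ_n$ with prescribed first $i$ bits. For $x\neq y$, the map $\gamma\mapsto\gamma(x-y)$ is an invertible $\bbF_2$-linear map. Every nonempty sum of bits of $\gamma(x-y)$ therefore has bias at most $\beta$. It follows that $g_\gamma(x)$ and $g_\gamma(y)$ lie in the same dyadic interval of depth $i$ with probability at most $2^{-i}+\beta$.

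Let $\delta(X,J)=|X\cap g_\gamma^{-1}(J)|-|X||J|/n$. Sum $\delta(X,J)^2$ over the intervals $J$ of depth $i$. The result is the number of ordered pairs of $X$ mapped to a common interval, minus $2^{-i}|X|^2$. Its mean is at most $|X|+\beta|X|^2$. Summing over $X\in\cX$ and all depths gives
\[
\bbE_\gamma\sum_{X\in\cX}\ \sum_{J\text{ dyadic}}\delta(X,J)^2\leq\nu(d+\beta d^2)\leq2\nu\beta d^2 .
\]
By Markov's inequality, for all but a $\nu^{-3}$ fraction of $\gamma$, every $|\delta(X,J)|$ is at most $\nu^2d\sqrt{2\beta}$. A cyclic interval is a disjoint union of at most $4\nu$ dyadic ones, and $4\sqrt2<6$.
\end{proof}

\begin{corollary}
\label{cor:explicit}
There is an absolute constant $c$ such that the following holds for $n\geq\max\{2d,c\}$, $v\geq d^{3/4}\nu^c$ and $e\geq0$. There is an explicit $(n,d,u;e)$-design with
\[
\frac{(d+e)\,d^{7/4}}{v}\cdot2^{O(\log^3\nu)}
\]
rows. Decoding, and generating any one column, take deterministic time $d(d+e)\cdot2^{O(\log^3\nu)}$.
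\end{corollary}

\begin{proof}
Reduce to $u=v$. Apply Theorem~\ref{thr:main} with the extractors of Theorem~\ref{thr:rrv} and with $\beta=d^{-1/2}$ in Lemma~\ref{lem:explicitBal}. Then $\Gamma=2^{O(\log^3\nu)}$, $N_0=O(\nu^2d)$ and $\rho=6\nu^3d^{3/4}$, and~\eqref{eqn:assume} holds for large $c$.
\end{proof}

We note a by-product. For even $d$, a \textit{splitting system} is a family of sets such that every $d$-set has exactly $d/2$ items in some member. The best known bounds on its size for large $n$ are $\Omega(d)$ and $O(d^{3/2}\log n)$; see Chung, Matsumoto and Mazumdar~\cite{chung}. By the last sentence of Lemma~\ref{lem:weigh}, the matrix of Corollary~\ref{cor:explicit} with $u=d/2$ and $e=0$ is a splitting system. This gives explicit splitting systems of size $d^{7/4}2^{O(\log^3\nu)}$ whenever $d$ exceeds a fixed power of $\nu$.

\section{Lower bounds}
\label{sec:lower}

In this section $n$ is arbitrary subject to $n\geq2d$, and again $u=v\leq(d+1)/2$.

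\subsection{With erroneous outcomes}
\label{sub:lower:errors}

The first bound is a standard averaging argument in the style of Plotkin.

\begin{theorem}
\label{thr:errors}
Every $(n,d,u;e)$-design with $n\geq2d$ has at least $(2e+1)d/(4\sqrt v)$ rows.
\end{theorem}

\begin{proof}
The case $d=1$ is clear. For $d\geq2$ we have $d-u\geq d/4$. Put $p=d/n\leq1/2$.

For $j\geq1$ and any $a$, we have $\Pr[\Bin(a,p)=j]\leq1/\sqrt{\pi j}$. For $a\geq2j$ this follows from Stirling's formula, and the probability is nondecreasing in $a$ up to $a=2j$. Stirling's formula also gives $\Pr[\Bin(n,p)=d]\geq1/\sqrt{8d}$.

A uniform $d$-set $D$ is obtained by taking items independently with probability $p$ and conditioning on the size. Hence every pool $T$ satisfies
\[
\Pr[w(T)=u]\leq\frac{\sqrt{8d}}{\pi\sqrt{u(d-u)}}\leq\frac2{\sqrt u}.
\]
Obtain $D'$ by exchanging a uniform $x\in D$ for a uniform item outside $D$. The test $T$ can be positive on $D$ and negative on $D'$ only if $w(T)=u$ and $x\in T$. This has probability at most $2\sqrt u/d$. By symmetry, $T$ separates $D$ from $D'$ with probability at most $4\sqrt u/d$. At least $2e+1$ tests always separate them.
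\end{proof}

Together with Corollary~\ref{cor:random}, this shows that the optimal number of tests is $ed/\sqrt v$, up to powers of $\nu$, for $e\geq d$ and $v\geq\nu^c$.

Some knowledge of $|D|$ is necessary for this. Suppose that a scheme handles all sizes from $d-\Delta$ to $d$. Along a chain of $\Delta+1$ nested sets of these sizes, each outcome changes at most once. The scheme therefore has at least $(2e+1)\Delta$ tests. For $e\geq d$, the uncertainty $\Delta=d/\sqrt u$ allowed in Theorem~\ref{thr:main} is thus the largest that is compatible with Corollary~\ref{cor:random}, up to powers of $\nu$.

\subsection{Without erroneous outcomes}

\begin{theorem}
\label{thr:noiseless}
If $d\geq2$ and $n\geq d^2$, every $(n,d,u;0)$-design has $\Omega\bigl(d^2/((v+\ln d)\ln d)\bigr)$ rows.
\end{theorem}

The proof builds a set of $d-1$ items that hides the difference between two further items. To reach this size exactly, it uses a congruence of the kind that appears in lower bounds for balancing families~\cite{hegedus}.

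\begin{proof}
We may assume that $d$ is large. Suppose that there are $t\leq c_2d^2/((u+\ln d)\ln d)$ tests, where $c_2$ is a small constant. Put $\kappa=480(u+\ln d)/d$, and call a pool \textit{large} if it has at least $\kappa n$ items.

Take each item independently with probability $d/(20n)$. A large pool receives at least $24(u+\ln d)$ items in expectation, and fewer than $u$ with probability at most $d^{-3}$. Since $t\leq d^2$, some set $S_0$ with $|S_0|\leq d/10$ has at least $u$ items in every large pool.

At most $t(u+1)\leq n/4$ items lie in a pool of size at most $u+1$. At most $n/4$ items lie in more than $4\kappa t$ pools that are not large. Choose two items $x,x'\notin S_0$ of neither kind. Let $\cK$ be the list of pools that are not large and contain $x$ or $x'$. For small $c_2$,
\[
|\cK|\leq8\kappa t<d/(10\ln d).
\]

Enlarge $S_0$ one item at a time up to size $\lfloor d/2\rfloor$, never using $x$ or $x'$. Call the current set \textit{critical} if it has exactly $u-1$ items in some $T\in\cK$. In that case add an item of $T$, which is possible because $|T|\geq u+2$. Otherwise add any item. Each pool is used in this way at most once, so at most $|\cK|$ of the sets before the last one are critical.

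By the prime number theorem, more than $|\cK|$ primes $p$ lie between $0.6d$ and $0.8d$. For one of them, the set $S_1$ of size $d-1-p$ is not critical. Choose a set $Y$ of $2p-1$ items outside $S_1\cup\{x,x'\}$. For $z\in\{0,1\}^Y$ define
\[
H(z)=\prod_{T\in\cK}\Bigl(|S_1\cap T|+\sum_{j\in T\cap Y}z_j-(u-1)\Bigr).
\]
At $z=0$, each factor is nonzero and less than $p$ in absolute value. Hence $H(0)\not\equiv0\pmod p$.

Write $H$ as a multilinear polynomial. Its degree is less than $p$. Summed over all $z$ of weight $p$, a monomial of degree $i$ gives $\binom{2p-1-i}{p-1}$. Modulo $p$, this is $1$ for $i=0$ and $0$ for $1\leq i<p$. The sum of $H(z)$ over these $z$ is therefore congruent to $H(0)$, and some $z$ of weight $p$ has $H(z)\neq0$.

Let $S$ be the union of $S_1$ and the support of this $z$, so that $|S|=d-1$. Compare $S\cup\{x\}$ with $S\cup\{x'\}$. Large pools are positive on both. A pool of $\cK$ gives the same outcome on both, because it does not contain exactly $u-1$ items of $S$. The other pools contain neither $x$ nor $x'$. The two sets are thus indistinguishable, a contradiction.
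\end{proof}

\section{Conclusion}
\label{sec:cls}

When the number of defectives is known, large thresholds allow subquadratic worst-case group testing with sublinear-time decoding. For $v$ polynomially above $d^{3/4}$ and $n$ polynomial in $d$, they also allow it with an explicit matrix. Our randomized construction is optimal up to logarithmic factors once $d$ or more errors must be corrected.

Three problems remain. Without errors, the optimal number of tests lies between $d^2/v$ and $d^2/\sqrt v$ up to logarithmic factors, and we have not closed this gap. At $u=d/2$ it parallels the open gap for splitting systems~\cite{chung}. Next, by Theorem~\ref{thr:main}, an explicit and efficiently computable $\tO(\sqrt u)$-balancer with $\tO(d)$ maps would improve the exponent $7/4$ to $3/2$. Finally, the calibration of a ruler relies on exact crossings of the threshold, so our schemes do not cover tests with a gap.

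\end{document}
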